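\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rseq}{R_{\mathrm{seq}}}
\newcommand{\Rone}{R_{\mathrm{one}}}
\newcommand{\Rpo}{R_{\mathrm{Po}}}
\newcommand{\Rht}{R_{\mathrm{HT}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Poisson subsampling designs are nearly minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of optimal subsampling compares Poisson or multinomial designs with one another, for one estimator and through an asymptotic covariance matrix. It does not tell how much these restrictions cost. We compare Poisson sampling with all sequential designs and all estimators, at every sample size. The target is a sum of arbitrary $p$-dimensional functions of $N$ unknown records, and the error is measured in an arbitrary norm. We prove that a one-stage Poisson design attains the minimax risk up to a factor $\exp(O(\sqrt{\log Np}))$ in sample size and error. For Euclidean norms, which correspond to linear optimality criteria, the factor is polylogarithmic. If each record has at most $r$ possible values, a factor polylogarithmic in $Nr$ holds for every norm, with an estimator built from inverse probability weighted totals. Some loss is unavoidable. With binary records and $n$ observations, a second sampling stage can reduce the error by a factor of order $\log n$. In unrestricted dimension, $n$ sequential observations can give error $O(\sqrt{\log(n)/n})$ on a problem where all one-stage designs of any prescribed size have constant error.
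\end{abstract}

\section{Introduction}

Consider a full-data total
\begin{equation}\label{eq:total}
\theta(y)=\sum_{i\in\D}\psi_i(y_i),\qquad \D=\{1,\ldots,N\},
\end{equation}
where the record $y_i$ lies in a known set $\Y_i$ and $\psi_i:\Y_i\to\mathbb R^p$ is a known function. A record is revealed only if its unit is sampled. Covariates, prediction intervals and other prior knowledge about a unit enter through $\Y_i$ and $\psi_i$. We do not assume that $\psi_i$ is linear, smooth or bounded, and we measure errors in an arbitrary norm $\|\cdot\|$. Three examples are:
\begin{enumerate}[label=\roman*)]
\item Finite population inference: $\theta(y)$ is a vector of population means, or a multivariate distribution function on a grid with the maximum norm.
\item Estimating equations: for a loss $\ell$, a preliminary parameter $\tilde\beta$ and fixed matrices $\mathbf L$ and $\mathbf H$, let $\psi_i(y_i)=\mathbf L^{\mathsf T}\mathbf H^{-1}\nabla\ell(\tilde\beta;y_i)$. In the Euclidean norm, the mean squared error of the inverse probability weighted total is the L-optimality objective evaluated at $\tilde\beta$ and $\mathbf H$.
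\item Empirical risk functions: let $\psi_i(y_i)=(\ell(\beta;y_i))_\beta$, where $\beta$ ranges over a finite set of any size. If the total is estimated within $\delta$ in the maximum norm, the minimiser of the estimate has excess empirical risk at most $2\delta$.
\end{enumerate}

The standard approach is to sample units independently with unequal probabilities and to weight by their inverses \citep{HT,Wang}. \citet{Imberg} give a unified theory of the best such probabilities, for general optimality criteria and distance functions. They also describe sequential subsampling and call for more theory about it. Their designs are optimal within a narrow class, however. A competitor could use dependent selections, choose each unit in the light of earlier records, and apply any estimator. The comparison is also asymptotic, although their regression example has 176 parameters and about 440 sampled observations. We ask whether anything substantially better than Poisson sampling exists for a problem of the form \eqref{eq:total}.

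Earlier optimality results restrict the target, the competitors or the sample size. \citet{GJ} bound the anticipated variance of unbiased estimators, and \citet{BL} prove a minimax property of the sample mean. For a scalar total with outcomes in known intervals, \citet{AL} show that Poisson sampling is exactly minimax among one-stage designs with unbiased estimators. \citet{Armstrong} allows sequential designs, in an asymptotic theory for a fixed parameter. There are also reasons to expect a gain from adaptivity. Adaptive cluster sampling can be efficient for particular populations \citep{Thompson}. Even in the minimax sense, \citet{Heinrich} shows that adaptivity can gain a power of $n$ for vector-valued means when the data obey a joint norm constraint. \citet{KNU} bound such gains for arbitrary linear measurements and single out the case of sampled values as open. Closest to us in method are \citet{HPR}. They use duality of metric entropy to determine, up to powers of the accuracy, how many independent binary observations are needed to estimate a family of means.

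We show that for totals of the form \eqref{eq:total} no strategy improves on Poisson sampling by a power of $Np$, in the joint comparison of sample size and error (Theorem~\ref{thm:poisson}). For finite record sets, inverse probability weighting followed by a matching step suffices (Theorem~\ref{thm:ht}). The main difficulty is that a single record may be highly informative, and may even say which unit to sample next. We show that this does defeat every one-stage design when the dimension is unrestricted (Proposition~\ref{prop:link}).

Section~\ref{sec:prelim} defines the strategies to be compared. The main results are in Section~\ref{sec:main}, and two examples that limit them are in Section~\ref{sec:examples}. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $r\in[3,\infty]$ be an upper bound on the cardinalities $|\Y_i|$, and put
\[
\kappa=\log\bigl(3N\min\{p,\log r\}\bigr),\qquad \kappa_*=\log\bigl(3N\min\{p,r\}\bigr).
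\]
Thus $1<\kappa\le\kappa_*\le\log(3Np)$. The letters $C$ and $c$ in bounds denote positive universal constants, which may change from line to line. For a random vector $V$ we write $\rms(V)=(\E\|V\|^2)^{1/2}$. Independent uniform signs are denoted by $\sigma_i$.

\subsection{Sampling strategies and minimax risk}

A \emph{sequential strategy} draws a random seed and then selects distinct units one at a time. The next unit, the decision to stop and the estimate $\hat\theta$ may depend arbitrarily on the seed and the records seen so far. The strategy has \emph{size} $n$ if the selected set $\mathcal S$ satisfies $\E|\mathcal S|\le n$ for every $y\in\prod_i\Y_i$. Its \emph{risk} is $\sup_y\rms(\hat\theta-\theta(y))$.

\begin{definition}[Minimax risks]
$\Rseq(n)$ is the infimum of the risk over all sequential strategies of size $n$. $\Rone(n)$ is the infimum over those for which $\mathcal S$ is determined by the seed alone. $\Rpo(n)$ is the infimum over Poisson designs with any estimator. In a Poisson design the inclusion indicators $S_i$ are independent, with fixed means $\mu_i\in(0,1]$ such that $\sum_i\mu_i\le n$.
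\end{definition}

\subsection{The matching estimator}

Plain inverse probability weighting is not nearly minimax in high dimension. Suppose that $\theta(y)=y\in\{-1,1\}^N$, with the Euclidean norm. Its risk is then at least $(N^2/n-N)^{1/2}$, while the estimate $0$ has risk $N^{1/2}$. We therefore add a minimum-distance step in the manner of \citet{Yatracos} and \citet{HPR}.

\begin{definition}[Matching estimator]
Let $r<\infty$, and let $\mathcal F$ be a finite family of working variables $f=(f_i)_{i\in\D}$, where $f_i:\Y_i\to\mathbb R$. Put $f(y)=\sum_if_i(y_i)$ and $\hat f=\sum_iS_if_i(y_i)/\mu_i$. Among the datasets that agree with $y$ on $\{i:\mu_i=1\}$, let $\hat y$ minimise $\max_{f\in\mathcal F}|f(\hat y)-\hat f|$. The matching estimator is $\theta(\hat y)$. The infimum of its risk over $\mathcal F$ and over Poisson designs of size $n$ is denoted by $\Rht(n)$.
\end{definition}

By definition, $\Rseq(n)\le\Rone(n)\le\Rpo(n)\le\Rht(n)$.

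\subsection{Information rates}

Let $I$ denote mutual information and $\KL$ the Kullback--Leibler divergence \citep[see][]{CT}. The information needed to describe a random vector $V$ to accuracy $\delta$ is
\[
\Rate(V;\delta)=\inf\{I(V;\hat V):\rms(V-\hat V)\le\delta\},
\]
where the infimum is over joint distributions of $V$ and $\hat V$. Generating two descriptions with independent randomness and adding them gives
\begin{equation}\label{eq:subadd}
\Rate(V+V';\delta+\delta')\le\Rate(V;\delta)+\Rate(V';\delta').
\end{equation}

For finite sets $\Y_i$ we extend \eqref{eq:total} linearly to real arrays $x=(x_i(v))_{i\in\D,v\in\Y_i}$, and write
\[
\theta(x)=\sum_{i,v}x_i(v)\psi_i(v),\qquad |x_i|=\sum_v|x_i(v)|.
\]
The array with entry $u_i$ at $(i,y_i)$ and zeros elsewhere is denoted by $u\e_y$, or by $\e_y$ if all $u_i=1$.

\section{Optimality among sequential designs}\label{sec:main}

We do not try to imitate a sequential strategy by a one-stage design. Instead, we use its existence to prove that totals can be described with little information. We then show that such totals can be learned from a Poisson sample.

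\subsection{From a sequential strategy to a sampling scheme}\label{sec:lemmas}

Fix a sequential strategy of size $n$ and risk at most $\eps>0$. Since a census has risk zero, we assume that $1\le n\le N$. After subtracting constants, we may also assume that $\psi_i(z_i)=0$ for some $z_i\in\Y_i$.

\begin{lemma}[A take-all stratum]\label{lem:heavy}
There is a set $H\subset\D$ with $|H|\le4n$ such that $\|\psi_i(v)\|\le4\eps$ for all $i\notin H$ and $v\in\Y_i$, and
\[
\rms\Bigl(\sum_{i\notin H}\sigma_i\psi_i(y_i)\Bigr)\le4\eps(1+\log_2N)\quad\text{for every }y.
\]
\end{lemma}

Our designs include $H$ with certainty, so we remove it from $\D$. The given strategy still applies if it is shown $z_i$ for $i\in H$. Next we replace each $\Y_i$ by a maximal subset that contains $z_i$ and whose values under $\psi_i$ are more than $\eps/N$ apart. A comparison of volumes shows that this subset has at most $(9N)^p$ elements. Rounding all records to these subsets changes the total by at most $\eps$.

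We call the result the \emph{reduced problem}. In it we keep the values of $N$, $\kappa$ and $\kappa_*$, and replace $r$ by $\min\{r,(9N)^p\}$, so that
\begin{equation}\label{eq:r}
N^3\log r\le e^{4\kappa}.
\end{equation}
The next two lemmas concern the reduced problem. We put $\tau=e^{-20\kappa}$.

\begin{lemma}[Weak and sparse signals]\label{lem:signals}
There is a number $\delta_0\le C\kappa^4\eps$ with the following property. For every $\lambda\ge1$ there are weights $\nu_i^{(\lambda)}\ge0$, with sum at most $8n$, such that
\[
\Rate(\theta(\xi);\delta_0)\le\lambda\Bigl(\sum_i\nu_i^{(\lambda)}a_i+\tau\Bigr)
\]
for every random array $\xi$ of either of the following types:
\begin{enumerate}[label=\alph*)]
\item $\xi=u\e_y$, where $y$ is non-random and $|u_i|\le1$. Here $a_i=\E u_i^2$.
\item $0\le\xi_i\le e^\lambda P_i$ entrywise and $|\xi_i|\le1$, where the $P_i$ are non-random probability vectors. Here $a_i=\E|\xi_i|$.
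\end{enumerate}
\end{lemma}

A sequential strategy might locate a signal and then concentrate its observations there. To prevent this, the proof superimposes many independent signals, which must share the $n$ observations. This is a direct-sum argument in the spirit of information complexity \citep{BJKS}. The two types of signals combine as follows.

\begin{lemma}[One scheme for all distributions]\label{lem:rate}
There are weights $\nu_i>0$ with $\sum_i\nu_i\le C\kappa n$ such that, for all non-random probability vectors $P_i$ and all random probability vectors $x_i$ on $\Y_i$, with any joint distribution,
\[
\Rate(\theta(x);C\kappa^5\eps)<\sum_i\nu_i\,\E\,\KL(x_i\|P_i)+\frac1{2N^2}.
\]
\end{lemma}

The weights depend neither on $P$ nor on the distribution of $x$. They can therefore serve as a sampling scheme that is fixed before any record is seen.

\subsection{Poisson designs}

\begin{theorem}[Near-minimaxity of Poisson sampling]\label{thm:poisson}
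For every problem \eqref{eq:total}, every norm, every $n\ge1$ and every integer $s\ge1$,
\[
\Rpo\bigl(Cs\,e^{4\kappa/s}\kappa n\bigr)\le C\,2^s\kappa^5\,\Rseq(n).
\]
If the norm is Euclidean, the factor $2^s$ can be replaced by $s$. In particular:
\begin{enumerate}[label=\alph*)]
\item for every norm, $\Rpo(e^{C\sqrt\kappa}\,n)\le e^{C\sqrt\kappa}\,\Rseq(n)$;
\item for Euclidean norms, $\Rpo(C\kappa^2n)\le C\kappa^6\,\Rseq(n)$.
\end{enumerate}
\end{theorem}

If $N$ and $p$ grow polynomially in $n$, both factors in a) are $n^{o(1)}$. The same holds in any dimension if $N$ and the number of bits in a record grow polynomially. This covers example iii) for model classes of any size. Part b) covers example ii) for every linear optimality criterion, without any requirement that $n$ exceed $p$.

The proof starts by giving the estimator the true total as a hint. After some random observations, the hint says little more about a typical record. This is the pinning argument of \citet{Montanari} and \citet{RT}. Lemma~\ref{lem:rate} then replaces the hint by a much less informative one. After $s$ repetitions the hint can be discarded.

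\subsection{Inverse probability weighting}

The estimator in Theorem~\ref{thm:poisson} comes from a minimax argument. For finite record sets we can specify its form and obtain logarithmic factors for every norm.

\begin{theorem}[Near-minimaxity of the matching estimator]\label{thm:ht}
For every problem \eqref{eq:total} with $r<\infty$, every norm and every $n\ge1$,
\[
\Rht\bigl(Cn\kappa_*^2\log r\bigr)\le C\kappa_*^7\,\Rseq(n).
\]
\end{theorem}

Since $\kappa_*\le\log(3Nr)$, this bound is uniform in $p$. Treating a record as $r$ separate indicator variables would multiply the number of observations by $r$, whereas here $r$ enters only through logarithms. The proof turns Lemma~\ref{lem:signals} into covering bounds and dualises them by a theorem of \citet{Milman}. Sparse signals then determine one family $\mathcal F$ for all datasets, and weak signals control its sampling error on each particular dataset.

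\section{Examples where sequential designs do better}\label{sec:examples}

The first example shows that no dimension-free version of Theorem~\ref{thm:poisson} holds, even if one-stage designs may use dependent selections.

\begin{proposition}[Link-tracing]\label{prop:link}
For all integers $n\ge2$ and $m\ge1$ there is a problem \eqref{eq:total}, with finite record sets, the maximum norm and $N\le24m^2n$, such that
\[
\Rseq(n)\le C\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad\Rone(m)\ge\frac18.
\]
\end{proposition}

Hence no function of $n$ alone bounds the one-stage sample size needed to match $n$ sequential observations. Taking $m=n^2$ shows that $\kappa$ cannot be replaced by $\log(3N)$ in Theorem~\ref{thm:poisson}. In the construction, the units form hidden clusters and hold shares of a secret \citep[cf.][]{Shamir}. Two shares from one cluster reveal the secret, and each record names the other members of its cluster.

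The second example shows that a logarithmic loss occurs even for the simplest records.

\begin{proposition}[A logarithmic gain from two stages]\label{prop:two}
For all $b\ge1$ and $n\ge4^{11}$ there is a problem \eqref{eq:total}, with binary records and with $N$ and $p$ polynomial in $bn$, such that a two-stage strategy of size $n$ has risk at most $20\sqrt b$, while $\Rone(bn)\ge c\log n$.
\end{proposition}

\section{Discussion}

We have shown that restricting attention to Poisson designs costs less than any fixed power of $Np$ in the worst case, for every total and every norm. This leaves room for sequential methods on favourable data, where they can learn an auxiliary model and do better than the worst case. The theorems concern totals, and make no minimax claim about the minimiser of an empirical risk.

Our bounds are structural. The constants and exponents have not been optimised, and the proofs give no efficient algorithm for the sampling scheme or the working variables. We also do not know whether the factor $e^{C\sqrt\kappa}$ can be replaced by a power of $\kappa$ for all norms.

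\begin{thebibliography}{99}
\bibitem[Armstrong(2022)]{Armstrong} Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Aronow and Lopatto(2026)]{AL} Aronow, P.~M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\bibitem[Bar-Yossef et~al.(2004)]{BJKS} Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68:702--732.
\bibitem[Bickel and Lehmann(1981)]{BL} Bickel, P.~J. and Lehmann, E.~L. (1981). A minimax property of the sample mean in finite populations. \emph{The Annals of Statistics}, 9:1119--1122.
\bibitem[Cover and Thomas(2006)]{CT} Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}. Wiley, 2nd edition.
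\bibitem[Godambe and Joshi(1965)]{GJ} Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{The Annals of Mathematical Statistics}, 36:1707--1722.
\bibitem[Heinrich(2023)]{Heinrich} Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471.
\bibitem[Horvitz and Thompson(1952)]{HT} Horvitz, D.~G. and Thompson, D.~J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685.
\bibitem[Hu et~al.(2022)]{HPR} Hu, L., Peale, C., and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
\bibitem[Imberg et~al.(2023)]{Imberg} Imberg, H., Axelson-Fisk, M., and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.
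\bibitem[Krieg et~al.(2024)]{KNU} Krieg, D., Novak, E., and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Milman(2007)]{Milman} Milman, E. (2007). A remark on two duality relations. \emph{Integral Equations and Operator Theory}, 57:217--228.
\bibitem[Montanari(2008)]{Montanari} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403.
\bibitem[Raghavendra and Tan(2012)]{RT} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem[Shamir(1979)]{Shamir} Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM}, 22:612--613.
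\bibitem[Thompson(1990)]{Thompson} Thompson, S.~K. (1990). Adaptive cluster sampling. \emph{Journal of the American Statistical Association}, 85:1050--1059.
\bibitem[Wang et~al.(2018)]{Wang} Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association}, 113:829--844.
\bibitem[Yatracos(1985)]{Yatracos} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{The Annals of Statistics}, 13:768--774.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use two standard inequalities \citep{LT}. The contraction principle states that $\rms(\sum_i\sigma_iu_iv_i)\le\rms(\sum_i\sigma_iv_i)$ for fixed vectors $v_i$ and scalars $|u_i|\le1$. Symmetrisation states that $\rms(\sum_i(V_i-\E V_i))\le2\,\rms(\sum_i\sigma_iV_i)$ for independent random vectors $V_i$.

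\subsection{Proof of Lemma \ref{lem:heavy}}

Put $\rho(y,B)=\rms(\sum_{i\in B}\sigma_i\psi_i(y_i))$, which is increasing in $B$ by contraction. We first show that every $y$ admits a set $F$ with $|F|\le2n$ and $\rho(y,\D\setminus F)\le4\eps$.

Run the strategy on the dataset whose $i$th record is $y_i$ if $\sigma_i=1$ and $z_i$ otherwise. Let $\pi_i$ be the resulting inclusion probabilities. Given the seed and the signs of the sampled units, the other signs remain independent and uniform. The error is then a constant plus the symmetric vector $\frac12\sum_{i\notin\mathcal S}\sigma_i\psi_i(y_i)$. By convexity, $\rms(\sum_{i\notin\mathcal S}\sigma_i'\psi_i(y_i))\le2\eps$ for fresh signs $\sigma_i'$. Jensen's inequality over $\mathcal S$ gives
\[
\rms\Bigl(\sum_i(1-\pi_i)\sigma_i'\psi_i(y_i)\Bigr)\le2\eps.
\]
By contraction, $F=\{i:\pi_i>1/2\}$ has the required properties.

Call a non-empty set $A$ \emph{bad} if there is a $y$ such that $\rho(y,B)>4\eps$ for all $B\subset A$ with $|B|\ge|A|/2$. Let $H$ be the union of a maximal family of disjoint bad sets. Their witnesses combine into one dataset $y$; let $F$ be as above for this $y$. Each member $A$ of the family has $\rho(y,A\setminus F)\le4\eps$, and hence $|A\cap F|>|A|/2$. Thus $|H|\le2|F|\le4n$.

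No subset of $\D\setminus H$ is bad. Applied to singletons, this gives $\|\psi_i(v)\|\le4\eps$. For any $y$, we can repeatedly remove from $\D\setminus H$ a set $B$ that has $\rho(y,B)\le4\eps$ and contains at least half of the remaining units. Nothing remains after at most $1+\log_2N$ removals, and the triangle inequality completes the proof.

\subsection{Proof of Lemma \ref{lem:signals}}

\paragraph{Random datasets}
Let $x\ge0$ be an array with $|x_i|\le1$. Complete each $x_i$ to a probability vector by giving the remaining mass to a \emph{blank} symbol, which is shown to the strategy as $z_i$. Draw the records independently from these vectors and run the strategy. By symmetrisation and Lemma~\ref{lem:heavy},
\begin{equation}\label{eq:mean}
\rms(\hat\theta-\theta(x))\le C\kappa\eps.
\end{equation}
The inclusion probabilities $\pi_i(x)$ have sum at most $n$. Let the transcript consist of the seed and the sampled symbols. By the chain rule, the divergence between its distributions under two arrays $x$ and $x'$ is
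\begin{equation}\label{eq:chain}
\sum_i\pi_i(x)\,\KL(x_i\|x_i'),
\end{equation}
where the divergences include the blank symbol.

\paragraph{Superposition}
Let $K=\lceil C\log(3N)\rceil$ with $C$ sufficiently large. Let $\delta_1\le C\kappa^3\eps$ be $8K^2$ times the right-hand side of \eqref{eq:mean}. For a non-empty set $A\subset\D$, define
\[
\gamma(A)=\sup M\,\Rate(\theta(\xi);\delta_1)/\lambda.
\]
The supremum is over integers $M\ge1$ and arrays $\xi$ of type a) or b) that vanish outside $A$ and have $a_i\le1/M$ for all $i$. We claim that
\begin{equation}\label{eq:depth}
\sum_{A\in\mathcal A}\gamma(A)\le2n\quad\text{if each unit lies in at most $K$ sets of the family $\mathcal A$.}
\end{equation}

For each $A\in\mathcal A$, choose an admissible pair $(M_A,\xi^A)$ and take $M_A$ copies of $\xi^A$. All copies are independent, and those of type a) are multiplied by independent uniform signs. Let $X^A$ be the sum of the copies belonging to $A$. For $i\in A$, define the \emph{load}
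\[
Q_{A,i}=\sum_l(u_i^l)^2+\Bigl|\sum_l\sigma_lu_i^l\Bigr|\quad\text{for type a)},\qquad
Q_{A,i}=\sum_l|\xi_i^l|\quad\text{for type b)},
\]
where $l$ runs over these copies. Since $M_Aa_i\le1$ and the summands are independent and bounded by one, $\E\exp(Q_{A,i}/2)\le C$. The same bound holds if one copy is omitted.

For a copy $\alpha$, let $G_\alpha$ be the event that all loads computed without $\alpha$ are at most $K-2$. There are at most $KN$ loads, so $\Pr(G_\alpha)\ge1/2$ by the choice of $K$. The event $G_\alpha$ is independent of the copy $\alpha$ and its sign. On $G_\alpha$, all loads computed with $\alpha$ are at most $K$.

Let $B_i^A$ be the point mass at $y_i$ if $\xi^A=u\e_y$ is of type a), and the vector $P_i$ of $\xi^A$ if it is of type b). Put
\[
x_i=\frac1{4K}\sum_{A\in\mathcal A:\,i\in A}\Bigl(B_i^A+\frac{X_i^A}{2K}\Bigr),
\]
and define $x^{-\alpha}$ in the same way with the copy $\alpha$ omitted. On $G_\alpha$, both $x_i$ and $x_i^{-\alpha}$ dominate $\sum_{A\ni i}B_i^A/(8K)$ and leave mass at least $1/2$ for the blank. Moreover, $x-x^{-\alpha}=\pm\xi^\alpha/(8K^2)$, where $\xi^\alpha$ is the copy without its sign.

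For type a), bounding $\KL$ by the $\chi^2$-divergence gives
\[
\KL(x_i\|x_i^{-\alpha})\le\frac{(8K+2)(u_i^\alpha)^2}{64K^4}\le\frac{(u_i^\alpha)^2}{K^2}.
\]
For type b), we use $\KL(P\|P')\le\sum_v(P(v)-P'(v))\log(P(v)/P'(v))$. The likelihood ratio lies in $[1,1+e^\lambda]$ on ordinary symbols and in $[1/2,1]$ on the blank, so
\[
\KL(x_i\|x_i^{-\alpha})\le\frac{3\lambda|\xi_i^\alpha|}{8K^2}\le\frac{\lambda|\xi_i^\alpha|}{K^2}.
\]
If any $G_\alpha$ occurs, then each unit has at most $K$ loads, each at most $K$. Hence, for every realisation and every $i$,
\begin{equation}\label{eq:share}
\sum_\alpha\mathbf 1_{G_\alpha}\KL(x_i\|x_i^{-\alpha})\le\lambda.
\end{equation}

We now describe $\theta(\xi^\alpha)$ as follows. Draw its sign and the other copies conditionally on $G_\alpha$, run the strategy on records drawn from $x$, and output $\pm8K^2(\hat\theta-\theta(x^{-\alpha}))$ with the sign of the copy. By \eqref{eq:mean}, the rms error is at most $\delta_1$.

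The sign and the other copies are independent of $\xi^\alpha$. Given them, the information about $\xi^\alpha$ in the transcript is at most the expected divergence from any distribution that does not depend on $\xi^\alpha$. We take the distribution under $x^{-\alpha}$. Then \eqref{eq:chain} gives
\[
\Rate(\theta(\xi^\alpha);\delta_1)\le2\,\E\Bigl[\mathbf 1_{G_\alpha}\sum_i\pi_i(x)\KL(x_i\|x_i^{-\alpha})\Bigr].
\]
Summing over $\alpha$ and using \eqref{eq:share}, we get $\sum_AM_A\Rate(\theta(\xi^A);\delta_1)\le2\lambda n$. This proves \eqref{eq:depth}.

\paragraph{Choice of weights}
Let $\omega_A\ge0$ satisfy $\sum_{A\ni i}\omega_A\le1$ for all $i$. Form a random family by including each $A$ independently with probability $\omega_A$. Condition on the inclusion of any one set. By a Chernoff bound and a union bound, each unit then lies in at most $K$ sets with probability at least $1/2$. Taking expectations in \eqref{eq:depth} on this event gives $\sum_A\omega_A\gamma(A)\le4n$. By linear programming duality, there are $\nu_i\ge0$ with $\sum_i\nu_i\le4n$ and $\gamma(A)\le\sum_{i\in A}\nu_i$ for every $A$.

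Now let $\xi$ be any array of type a) or b). Choose an integer $J\le C\kappa$ with $4n2^{-J}\le\tau$. Partition $\D$ into $A_j=\{i:2^{-j-1}<a_i\le2^{-j}\}$, $0\le j<J$, and $A_J=\{i:a_i\le2^{-J}\}$. The restriction of $\xi$ to $A_j$ is admissible with $M=2^j$. By \eqref{eq:subadd},
\[
\Rate(\theta(\xi);(J+1)\delta_1)\le\lambda\sum_{j=0}^J2^{-j}\sum_{i\in A_j}\nu_i\le\lambda\Bigl(\sum_i2\nu_ia_i+\tau\Bigr).
\]
The lemma follows with $\nu^{(\lambda)}=2\nu$ and $\delta_0=(J+1)\delta_1$.

\subsection{Proof of Lemma \ref{lem:rate}}

Let $\Lambda=\{4,8,16,\ldots\}$, ending with the first term that is at least $\log(r/\tau)$. By \eqref{eq:r}, $|\Lambda|+1\le8\kappa$ and $\sum_{\lambda\in\Lambda}\lambda\le8e^{4\kappa}$. Put
\[
\nu_i=\frac1N+4\sum_{\lambda\in\Lambda\cup\{1\}}\nu_i^{(\lambda)},\qquad\text{so that}\quad\sum_i\nu_i\le257\kappa n.
\]
Let $P_i'(v)=(1-\tau)P_i(v)+\tau/|\Y_i|$ and $g_i(v)=x_i(v)/P_i'(v)\le r/\tau$. With $\varphi(g)=g\log g-g+1\ge0$,
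\begin{equation}\label{eq:phi}
\sum_vP_i'(v)\varphi(g_i(v))=\KL(x_i\|P_i')\le\KL(x_i\|P_i)+2\tau.
\end{equation}
With entrywise products, we decompose
\[
x-P'=7hP'+\sum_{\lambda\in\Lambda}\xi^\lambda,\qquad
h=\tfrac17(g-1)\mathbf 1\{g\le e^2\},\qquad
\xi^\lambda=(g-1)\mathbf 1\{e^{\lambda/2}<g\le e^\lambda\}P'.
\]
The array $\xi^\lambda$ is of type b), and $\varphi(g)\ge\lambda g/4$ on its support. Lemma~\ref{lem:signals} bounds $\Rate(\theta(\xi^\lambda);\delta_0)$ by $\lambda\sum_i\nu_i^{(\lambda)}\E|\xi_i^\lambda|+\lambda\tau$.

For the first term, $|h|\le1$ and $h^2\le\varphi(g)$, because $\varphi''\ge e^{-2}$ on $(0,e^2]$. Draw $Y_i\sim P_i'$ independently of each other and of $x$, and put $u_i=h_i(Y_i)$. Symmetrisation, contraction and Lemma~\ref{lem:heavy}, applied conditionally on $x$, give $\rms(\theta(u\e_Y)-\theta(hP'))\le C\kappa\eps$. Conditionally on $Y$, the array $u\e_Y$ is of type a). Any description $\hat V$ of its total satisfies $I(x;\hat V)\le I(x;\hat V\mid Y)$, since $Y$ is independent of $x$. Therefore
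\[
\Rate(\theta(hP');\delta_0+C\kappa\eps)\le\sum_i\nu_i^{(1)}\,\E\sum_vP_i'(v)h_i(v)^2+\tau.
\]

The terms of the decomposition have disjoint supports. Adding their descriptions and using \eqref{eq:subadd} and \eqref{eq:phi}, we obtain
\[
\Rate(\theta(x);C\kappa^5\eps)\le\sum_i\nu_i\,\E\,\KL(x_i\|P_i)+\tau\bigl(1+8e^{4\kappa}+514\kappa n\bigr).
\]
The last term is at most $e^{-10\kappa}<1/(2N^2)$.

\subsection{Proof of Theorem \ref{thm:poisson}}

Take $\eps>\Rseq(n)$ and pass to the reduced problem. Let $\nu$ be given by Lemma~\ref{lem:rate}, and put $|\nu|=\sum_i\nu_i$, $L=2e^{4\kappa/s}$ and $m=\lceil L|\nu|\rceil$. By a \emph{draw} we mean a unit chosen independently with probabilities $\nu_i/|\nu|$, together with its record. Give $y$ an arbitrary prior distribution. We bound the Bayes risk after $sm$ draws.

\paragraph{One round}
Suppose that $O$ is a sequence of earlier draws and that $Z$ is a random vector, the hint, with
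\[
\rms(\theta(y)-Z)\le\delta,\qquad I(y;Z\mid O)\le k.
\]
Make $m$ new draws. Their units are independent of $(y,Z,O)$, so their joint information about $Z$, given $O$, is at most $k$. By the chain rule, one of them contributes at most $k/m$ given its predecessors. Let $O'$ consist of $O$ and these predecessors. Let $x_i$ be the conditional distribution of $y_i$ given $(Z,O')$, and $P_i$ its conditional distribution given $O'$. Then
\[
\sum_i\nu_i\,\E\,\KL(x_i\|P_i)=\sum_i\nu_i\,I(y_i;Z\mid O')\le|\nu|\,k/m\le k/L.
\]
Apply Lemma~\ref{lem:rate} conditionally on each of the finitely many values of $O'$. This gives a vector $Z'$, generated from $(\theta(x),O')$ with fresh randomness, such that
\[
\rms(\theta(x)-Z')\le C\kappa^5\eps,\qquad I(y;Z'\mid O')\le I(\theta(x);Z'\mid O')\le\frac kL+\frac1{2N^2}.
\]
Now $\theta(x)=\E[\theta(y)\mid Z,O']$. Jensen's inequality gives $\rms(\theta(x)-Z)\le\delta$, and so $\rms(\theta(y)-\theta(x))\le2\delta$. For a Euclidean norm the conditional mean minimises the mean squared error, and the bound improves to $\delta$. Thus $Z'$ is a hint with error at most $2\delta+C\kappa^5\eps$, or $\delta+C\kappa^5\eps$ in the Euclidean case.

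\paragraph{Discarding the hint}
Start with no draws, $Z=\theta(y)$, $\delta=0$ and $k=N\log r$. After $s$ rounds, \eqref{eq:r} and $L\ge2$ give
\[
k\le L^{-s}N\log r+N^{-2}\le2N^{-2}.
\]
The error is then $\delta\le C2^s\kappa^5\eps$, or $Cs\kappa^5\eps$ in the Euclidean case. Define $x_i$ and $P_i$ as above from the final hint and the draws used so far. By Pinsker's inequality, $\E|x_i-P_i|^2\le2k\le4N^{-2}$. Since $\|\psi_i(v)\|\le4\eps$, it follows that $\rms(\theta(x)-\theta(P))\le8\eps$. The estimator $\theta(P)$ uses only the draws, and its rms error is at most $2\delta+8\eps$.

\paragraph{Conclusion}
The scheme $\nu$ does not depend on the prior, there are finitely many datasets, and the squared norm is convex. By the minimax theorem, some estimator based on $sm$ draws has risk at most $2\delta+9\eps$.

Finally, let the number of draws be Poisson with mean $m'=2sm+16\log(3N)$. Fewer than $sm$ draws occur with probability at most $e^{-m'/8}\le N^{-2}$. In that case we output $0$, with error at most $4N\eps$. The distinct sampled units form a Poisson design with $\mu_i=1-\exp(-m'\nu_i/|\nu|)$. Including $H$, the size is at most $m'+4n\le Cse^{4\kappa/s}\kappa n$. Rounding the records adds at most $\eps$ to the error. The general bound follows on letting $\eps\downarrow\Rseq(n)$. Parts a) and b) are the cases $s=\lceil\sqrt\kappa\,\rceil$ and $s=\lceil\kappa\rceil$.

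\subsection{Proof of Theorem \ref{thm:ht}}

Take $\eps>\Rseq(n)$ and pass to the reduced problem. With $\lambda=\log r$, put
\[
w_i=20\nu_i^{(1)}+20\lambda\nu_i^{(\lambda)}+1/N,\qquad W=\sum_iw_i\le Cn\log r.
\]
For $k\ge1$, consider the symmetric convex sets
\[
U_k(y)=\Bigl\{u\e_y:|u_i|\le1,\ \sum_iw_iu_i^2\le k\Bigr\},\qquad
V_k=\Bigl\{x:|x_i|\le1,\ \sum_iw_i|x_i|\le k\Bigr\}.
\]
Let $V_k^+$ be the set of non-negative arrays in $V_k$.

\paragraph{Covering the totals}
Random elements of $U_k(y)$ are of type a), and random elements of $V_k^+$ are of type b) with uniform $P_i$. By Lemma~\ref{lem:signals}, their totals have rate at most $k/20+\tau\log r\le k/10$ at accuracy $\delta_0$.

Suppose that one of these sets contains $M\ge2$ arrays whose totals are more than $4\delta_0$ apart. Choose one of them uniformly. A description of accuracy $\delta_0$ identifies it with probability at least $3/4$, so Fano's inequality gives
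\[
\log M-\tfrac14\log(M-1)-0.57\le k/10.
\]
This implies $\log M\le k$, and it excludes $M=2$ when $k=1$. Since $V_k\subset V_k^+-V_k^+$, each of $\theta(U_k(y))$ and $\theta(V_k)$ is covered by $e^{2k}$ balls of radius $8\delta_0$. For $k=1$, the ball centred at $0$ suffices.

\paragraph{Duality}
Let $\mathcal N(K_1,K_2)$ be the least number of translates of $K_2$ that cover $K_1$, and let $K^\circ$ be the polar of $K$. \citet{Milman} proved that all symmetric convex bodies $K_1,K_2\subset\mathbb R^d$ satisfy
\begin{equation}\label{eq:milman}
\log\mathcal N(K_1,K_2)\le C\log(1+d)\log\log(2+d)\,\log\mathcal N\Bigl(K_2^\circ,\frac{K_1^\circ}{C\log(1+d)}\Bigr).
\end{equation}
We work in the span of the vectors $\psi_i(v)$, with unit ball $B$. Its dimension is $d\le\min\{p,Nr\}$, so $\log(1+d)\le C\kappa_*$. Let $T$ be the set of arrays $t_i(v)=\langle\zeta,\psi_i(v)\rangle$ with $\zeta\in B^\circ$. Then $\|\theta(x)\|=\max_{t\in T}\langle t,x\rangle$. For an array $f$, define the seminorms
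\[
|f|_k=\sup_{x\in V_k}\langle f,x\rangle,\qquad
|f|_{k,y}=\sup_{x\in U_k(y)}\langle f,x\rangle,\qquad
|f|_*=\sum_i\max_v|f_i(v)|.
\]
The first two increase with $k$ and are at most $|f|_*$. Also, $|f|_k=|f|_*$ for $k\ge W$.

Apply \eqref{eq:milman} with $K_1=B^\circ$ and $K_2=C\kappa_*\delta_0(\theta(V_k)+\delta_0B)^\circ$, and likewise for $U_k(y)$. We obtain numbers $\eta\le C\kappa_*^5\eps$ and $1\le h\le C\kappa_*^2$ such that, for all $k\ge1$ and all $y$,
\begin{equation}\label{eq:nets}
T\text{ contains an $\eta$-net of at most $e^{hk}$ points in each of }|\cdot|_k\text{ and }|\cdot|_{k,y}.
\end{equation}
We take $\eta\ge8\delta_0$, so that $\{0\}$ is such a net when $k=1$.

\paragraph{The design and the working variables}
Let $\mu_i=\min\{1,hw_i\}$. Including $H$, the size is at most $Cn\kappa_*^2\log r$. The matching estimator makes no error on units with $\mu_i=1$, so we set the corresponding rows of all arrays in $T$ to zero. This preserves \eqref{eq:nets}.

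Choose a positive integer $J\le C\kappa$ with $2^J\ge W$. For $t\in T$ and $0\le j\le J$, let $t^j$ be a nearest point of the net for $|\cdot|_{2^j}$, with $t^0=0$. The increment $\Delta=t^{j+1}-t^j$ belongs to $2T$ and satisfies $|\Delta|_{2^j}\le2\eta$. Let
\[
A=\{i:\max_v|\Delta_i(v)|>2\eta w_i2^{-j}\},
\]
and let $g^j(t)$ be $\Delta$ with the rows in $A$ set to zero.

We claim that $|\Delta-g^j(t)|_*\le2\eta$. Let $x$ have one entry $\pm1$ in each row $i\in A$, at a maximiser of $|\Delta_i(v)|$ and with the same sign as $\Delta_i(v)$, and zeros elsewhere. Write $w(A)=\sum_{i\in A}w_i$. If $w(A)>2^j$, then $2^jx/w(A)$ lies in $V_{2^j}$ and its inner product with $\Delta$ exceeds $2\eta$, a contradiction. Hence $x\in V_{2^j}$, and $|\Delta-g^j(t)|_*=\langle\Delta,x\rangle\le2\eta$.

Let $\mathcal F$ be the finite family of arrays $f_t=\sum_{j<J}g^j(t)$, $t\in T$. It does not depend on $y$, and $|t-f_t|_*\le(2J+1)\eta$. By the definition of $\hat y$,
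\begin{equation}\label{eq:match}
\|\theta(\hat y)-\theta(y)\|=\max_{t\in T}\langle t,\e_{\hat y}-\e_y\rangle\le2(2J+1)\eta+2\max_{f\in\mathcal F}|\hat f-f(y)|.
\end{equation}

\paragraph{The sampling error}
Fix $y$ and $j<J$, and let $\mathcal G=\{g^j(t):t\in T\}$. This set has at most $\exp(3h2^j)$ elements. Each has entries at most $2\eta w_i2^{-j}$ in absolute value, and lies within $2\eta$ of $2T$ in $|\cdot|_*$. By \eqref{eq:nets}, for $1\le l\le j$ the set $\mathcal G$ contains an $8\eta$-net for $|\cdot|_{2^l,y}$ with at most $\exp(h2^l)$ points. For $l=0$ we use the net $\{0\}$.

Join each $g\in\mathcal G$ to $0$ through its nearest points in these nets. This writes $g$ as a sum of $j+1$ links, one for each $k=1,2,4,\ldots,2^j$. The link $\phi$ at level $k$ takes at most $e^{4hk}$ values and satisfies
\[
|\phi|_{k,y}\le16\eta,\qquad|\phi_i(v)|\le4\eta w_i/k.
\]
Put $u_i=k\phi_i(y_i)/(16\eta w_i)\in[-1,1]$ and $a=\sum_iw_iu_i^2$. Then $a\le k$. Indeed, otherwise $\sqrt{k/a}\,u\e_y$ would lie in $U_k(y)$ and have inner product $16\eta\sqrt{a/k}>16\eta$ with $\phi$.

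Since $\mu_i=hw_i$ on all non-zero rows,
\[
\hat\phi-\phi(y)=\frac{16\eta}{hk}\sum_i(S_i-\mu_i)u_i,\qquad
\log\E\exp\Bigl(\pm\sum_i(S_i-\mu_i)u_i\Bigr)\le\sum_i\mu_iu_i^2\le hk.
\]
The maximum $X$ of $|\sum_i(S_i-\mu_i)u_i|$ over the links at level $k$ thus satisfies $\E e^X\le2e^{5hk}$, so $(\E X^2)^{1/2}\le Chk$. Each pair $(j,k)$ therefore contributes at most $C\eta$ to the root mean square of the maximum in \eqref{eq:match}. There are at most $J^2$ pairs, and the risk is at most $CJ^2\eta\le C\kappa_*^7\eps$.

To return to the original record sets, compose the working variables with the rounding of Section~\ref{sec:lemmas}. This adds at most $\eps$ to $|t-f_t|_*$ and leaves the bound on the sampling error unchanged. The theorem follows on letting $\eps\downarrow\Rseq(n)$.

\subsection{Proof of Proposition \ref{prop:link}}

\paragraph{Construction}
Let $q$ be the largest prime such that $2uq\le n$, where $u=\lceil4q\log q\rceil$. By Bertrand's postulate, $1/q\le C\sqrt{\log(n)/n}$. If there is no such prime, then $n<24$; we take $q=2$, and the estimate $0$ gives the upper bound.

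Let $N=24m^2q$ and $\mathcal T=\mathbb F_q^{N/q}$. A \emph{key} $\omega=(\Pi,f,g)$ consists of a bijection $\Pi:\D\to\{1,\ldots,N/q\}\times\mathbb F_q$ and two functions $f,g:\mathcal T\to\mathbb F_q$. Units with the same first coordinate under $\Pi$ form a \emph{cluster}. For $\Pi(i)=(b,a)$, put
\[
y_i^\omega=\Bigl(\Pi,\ \bigl(f(t)+(a-t_b)g(t)\bigr)_{t\in\mathcal T}\Bigr).
\]
Let $\Y_i$ be the set of all these values. The total has one coordinate for each key,
\[
\theta_\omega(y)=\frac1N\sum_i\mathbf 1\{y_i=y_i^\omega\}.
\]
Two records from the same cluster determine the key. Hence $\theta_\omega(y^{\omega'})\le1/q$ for $\omega'\ne\omega$, and the totals $\theta(y^\omega)$ are at least $1/2$ apart.

\paragraph{One-stage designs}
Let $y=y^\omega$ for a uniformly random key. With probability at least $3/4$ we have $|\mathcal S|\le4m$. Since $\mathcal S$ is independent of $\Pi$, two sampled units then share a cluster with probability at most $8m^2q/N=1/3$. So with probability at least $1/2$, the sample meets each cluster at most once.

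In that case there is a $t\in\mathcal T$ with $t_b=a$ for all $(b,a)\in\Pi(\mathcal S)$, and $g(t)$ enters no sampled record. Conditionally on everything except $g(t)$, the estimate is fixed and the total is uniform on $q$ points at least $1/2$ apart. The conditional mean error is at least $1/4$. Thus $\Rone(m)\ge1/8$.

\paragraph{A sequential strategy}
Let $y$ be arbitrary. Say that unit $i$ \emph{exposes} $\omega$ if $y$ agrees with $y^\omega$ at $i$ and at another unit of the same cluster. Reading $y_i$, and then the cluster that it names, reveals all keys exposed by $i$. There are fewer than $q$ of them. A key $\omega$ is exposed by at least $(\theta_\omega(y)-1/q)N$ units. Consequently, at most $q^2$ keys have $\theta_\omega(y)\ge2/q$.

Draw $u$ units uniformly with replacement and list the keys that they expose. Estimate the listed coordinates by their frequencies in a fresh uniform sample of $uq$ draws, and all others by $0$. This uses at most $2uq\le n$ observations. Some key with $\theta_\omega(y)\ge2/q$ is missed with probability at most $q^2e^{-u/q}\le q^{-2}$. The maximal error over unlisted coordinates therefore has root mean square at most $3/q$. For the at most $uq$ listed coordinates, Hoeffding's inequality and a union bound give the bound $C\sqrt{\log(2uq)/(uq)}\le C/q$. Thus $\Rseq(n)\le C/q$.

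\subsection{Proof of Proposition \ref{prop:two}}

\paragraph{Construction}
Let $L\ge1$ be the largest integer such that $M=4^L$ satisfies $4M^{10}\le n$. Then $L\ge c\log n$. Let $d$ be the least multiple of $M$ with $Ld\ge2bn$, so that $d\ge M^5$ and $Ld\le3bn$.

Take a complete 4-ary tree of depth $L$, and assign the rows $h_a\in\{-1,1\}^M$ of a Hadamard matrix to its $M$ leaves $a$. Each node at depth $j\in\{1,\ldots,L\}$ holds $4^{-j}d$ strata. Each stratum $s$ has $M$ units, with records $y_{s,1},\ldots,y_{s,M}\in\{-1,1\}$. Let $\Sigma(a,j)$ be the set of strata held by the ancestor of $a$ at depth $j$. For $s\in\Sigma(a,j)$, put
\[
\theta_{a,s}=\frac1M\sum_{z=1}^Mh_a(z)y_{s,z},\qquad\text{and let}\quad
\|\theta\|=\max_a\sum_{j=1}^L\frac{4^j}d\sum_{s\in\Sigma(a,j)}|\theta_{a,s}|.
\]
Here $N=LdM$ and $p\le dM$.

\paragraph{One-stage designs}
Choose a leaf $a$ uniformly and set $y_{s,z}=\sigma_sh_a(z)$. An unsampled stratum $s$ at depth $j$ belongs to $\Sigma(a,j)$ with probability $4^{-j}$. Its coordinate $\theta_{a,s}=\sigma_s$ then has mean absolute error at least one. Each unsampled stratum thus contributes at least $1/d$ to the expected error. There are $Ld$ strata, so $\Rone(bn)\ge L-bn/d\ge L/2$.

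\paragraph{The first stage}
Let $\alpha_{a,j}\ge0$ be the root mean square of $\theta_{a,s}$ over $\Sigma(a,j)$. At each node, draw $M^8$ strata uniformly with replacement and observe them completely. This costs at most $2M^{10}\le n/2$ observations. Let $\hat\alpha_{a,j}$ be the corresponding sample value. Then
\[
\E(\hat\alpha_{a,j}-\alpha_{a,j})^2\le\E|\hat\alpha_{a,j}^2-\alpha_{a,j}^2|\le M^{-4},
\]
so $\sum_{a,j}|\hat\alpha_{a,j}-\alpha_{a,j}|$ has root mean square at most $1$. Bessel's inequality in each observed stratum gives $\sum_a\hat\alpha_{a,j}^2\le4^j$.

\paragraph{The second stage}
Put $\gamma=12b$ and $\rho_{a,j}=\sum_{l\le j}2^{j-l}\hat\alpha_{a,l}^2$. In each stratum of a node at depth $j$, make $\lfloor\sum_a\rho_{a,j}/\gamma\rfloor$ uniform draws with replacement, where $a$ runs over the leaves below that node. The cost is at most
\[
\frac d\gamma\sum_{j=1}^L4^{-j}\sum_{l\le j}2^{j-l}4^l\le\frac{2Ld}\gamma\le\frac n2.
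\]
For $s\in\Sigma(a,j)$, estimate $\theta_{a,s}$ by its sample mean if $\rho_{a,j}\ge\gamma$, and by $0$ otherwise.

Condition on the first stage and fix $a$. Since $\rho_{a,j+1}\ge2\rho_{a,j}$, we have $\rho_{a,j}<\gamma$ exactly for $j\le j_0$, for some $j_0\ge0$. A level $j\le j_0$ contributes at most $\alpha_{a,j}$ to the error, and $\hat\alpha_{a,j}^2\le\gamma2^{j-j_0}$. Together these levels contribute at most $4\sqrt\gamma+\sum_j|\hat\alpha_{a,j}-\alpha_{a,j}|$.

At a level $j>j_0$, each stratum has at least $2^{j-j_0-1}$ draws. The expected contributions of these levels therefore sum to at most $4$. Each contribution is an average of at least $d/M\ge M^4$ independent terms with variance at most one. The absolute deviations from the expectations, summed over all $a$ and $j$, thus have root mean square at most $ML/M^2\le1$. The risk is at most $4\sqrt\gamma+6\le20\sqrt b$.

\end{document}
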